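\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathrm i}
\newcommand{\bj}{\mathbf j}
\newcommand{\be}{\mathbf e}
\newcommand{\dd}{\mathsf d}
\newcommand{\G}{\mathcal G}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{On spectral measures of Gaussian beta ensembles with square integrable test functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fluctuations of the spectral measure of the Jacobi matrix model of Gaussian beta ensembles, for fixed $\beta$. When $\beta<4$, the central limit theorem holds, with convergence of mean and variance, for every test function that is square integrable against some Gaussian weight. When $\beta\ge4$, we give a necessary and sufficient condition for the same conclusion, for test functions with some Sobolev regularity near the two spectral edges. When $\beta>4$, we identify the obstruction as an imaginary multiplicative chaos and show that the critical H\"older exponent is $1/2-2/\beta$.
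\end{abstract}

\section{Introduction}
For $\beta>0$, consider the random Jacobi matrix with independent entries
\[
H_n=\begin{pmatrix}a_1&b_1\\ b_1&a_2&\ddots\\ &\ddots&\ddots&b_{n-1}\\ &&b_{n-1}&a_n\end{pmatrix},
\qquad a_i\sim\frac{\mathcal N(0,2)}{\sqrt{n\beta}},\quad b_i\sim\frac{\chi_{(n-i)\beta}}{\sqrt{n\beta}}.
\]
By Dumitriu and Edelman \cite{DE02}, its eigenvalues form the Gaussian beta ensemble, with density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^\beta\exp(-\frac{n\beta}4\sum\lambda_i^2)$. The empirical distribution and the spectral measure of $H_n$ are
\[
L_n=\frac1n\sum_{i=1}^n\delta_{\lambda_i},\qquad \mu_n=\sum_{i=1}^nq_i^2\delta_{\lambda_i},\qquad \ip{\mu_n}f=f(H_n)(1,1).
\]
The vector $(q_i^2)$ is Dirichlet$(\beta/2,\dots,\beta/2)$ and independent of the eigenvalues. Both measures tend to the semicircle distribution $sc(x)=(2\pi)^{-1}\sqrt{4-x^2}$ on $[-2,2]$. For smooth $f$, the fluctuations of $\ip{L_n}f$ have order $1/n$ \cite{Joh,DE06}, while those of $\ip{\mu_n}f$ have order $n^{-1/2}$. Put
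\[
Z_n(f)=\sqrt{n\beta/2}\,\big(\ip{\mu_n}f-\ip{sc}f\big),\qquad \sigma^2(f)=\ip{sc}{f^2}-\ip{sc}f^2 .
\]

Dette and Nagel \cite{DN} proved a central limit theorem for the moments of $\mu_n$. The main theorem of Trinh \cite{Trinh}, which is our starting point, gives $Z_n(f)-\E[Z_n(f)]\dto\mathcal N(0,\sigma^2(f))$ when $f$ has a continuous derivative of polynomial growth. Related results for classical ensembles are in \cite{LP,Nagel}. The argument in \cite{Trinh} uses the identity
\begin{equation}\label{var}
\Var\ip{\mu_n}f=\frac{n\beta}{n\beta+2}\Var\ip{L_n}f+\frac2{n\beta+2}\Big(\E\ip{L_n}{f^2}-(\E\ip{L_n}f)^2\Big),
\end{equation}
and smoothness serves to prove $n\Var\ip{L_n}f\to0$.

For $\beta\le2$, Zhang \cite[Proposition~2.5]{Zhang} recently showed that $n\Var\ip{L_n}f\le\E\ip{L_n}{f^2}$. Together with a bound on the mean density, this removes the smoothness assumption in that range. He also reports that the $H^{1/2+\varepsilon}$ central limit theorem for $L_n$ fails when $\beta>4$. A logarithmic anomaly at $\beta=4$ appears for circular ensembles in \cite{JM}.

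In this paper we ask which rough functions obey the theorem, for each $\beta$. Let $\mathcal L$ be the set of real Borel functions such that
\[
\|f\|^2=\int_\R f(x)^2e^{-\kappa x^2}dx<\infty\quad\text{for some }\kappa>0.
\]
We consider the property
\begin{equation}\label{CLT}
Z_n(f)\dto\mathcal N(0,\sigma^2(f))\quad\text{and}\quad\E[Z_n(f)^2]\to\sigma^2(f).\tag{CLT}
\end{equation}
It implies $\E[Z_n(f)]\to0$, and hence the conclusion of \cite{Trinh}. Let $\Phi(x)=2\pi\int_x^2sc(y)dy$. The functions $e^{\I k\Phi}$, $k\in\mathbb Z$, form an orthonormal basis of $L^2(sc)$. With $\hat f(k)=\ip{sc}{fe^{-\I k\Phi}}$, define
\[
\mathcal R_n(f)=\sum_{|k|\le n/2}|\hat f(n+k)|^2\times
\begin{cases}\log\frac n{1+|k|},&\beta=4,\\[2pt] \big(\frac n{1+|k|}\big)^{1-4/\beta},&\beta>4.\end{cases}
\]

\begin{theorem}\label{main}
\begin{itemize}
\item[\rm(i)] If $0<\beta<4$, then \eqref{CLT} holds for every $f\in\mathcal L$.
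\item[\rm(ii)] Let $\beta\ge4$. Put $\gamma=1/2-2/\beta$ if $\beta>4$, and take any $\gamma\in(0,1/2)$ if $\beta=4$. Let $f=f_0+f_1$, where $f_0,f_1\in\mathcal L$, $f_0$ has compact support in $(-2,2)$, and $f_1|_{(-2,2)}$ belongs to the Sobolev space $H^\gamma(-2,2)$. Then
\[
\eqref{CLT}\text{ holds for }f\iff n\Var\ip{L_n}f\to0\iff\mathcal R_n(f_0)\to0.
\]
\end{itemize}
\end{theorem}

The criterion in (ii) concerns convergence with second moments. When $\beta>4$, convergence in distribution can fail as well. Write $\tau=2/\beta$ and $x=2\cos\theta$. Let $S_k\sim\mathcal N(0,\tau k)$ be independent, and set $h_K(x)=\sum_{k=1}^K\frac2kS_k\sin k\theta$. For $\beta>4$ and $g\in C_c^\infty((-2,2);\mathbb C)$, the imaginary multiplicative chaos is the $L^2$ limit
\[
\mathcal M(g)=\lim_{K\to\infty}\int g(x)\,e^{-\I h_K(x)+\frac12\E[h_K(x)^2]}dx .
\]

\begin{theorem}\label{chaos}
Let $\beta>4$.
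\begin{itemize}
\item[\rm(i)] There is a constant $A$ with $|A|=8^{-\tau}\Gamma(1+\tau)$ such that, for every $g\in C_c^\infty((-2,2);\mathbb C)$,
\[
n^{2/\beta}\ip{\mu_n}{ge^{\I n\Phi}}\dto\mathcal M(g\varrho),\qquad \varrho(x)=A(\sin\theta)^{-3\tau}e^{-\I(1-\tau)\theta}sc(x).
\]
\item[\rm(ii)] There is a compactly supported $f$, H\"older continuous of order $1/2-2/\beta$, for which $Z_n(f)$ has a non-Gaussian limit along a subsequence.
\end{itemize}
\end{theorem}

Since $C^\alpha[-2,2]\subset H^\gamma(-2,2)$ for $\gamma<\alpha$, the two theorems determine the H\"older threshold.

\begin{corollary}
Let $\beta>0$ and $0<\alpha\le1$. Then $Z_n(f)\dto\mathcal N(0,\sigma^2(f))$ for all $\alpha$-H\"older functions $f$ if and only if $\alpha>1/2-2/\beta$.
\end{corollary}

The proofs expand $\mu_n$ in harmonics of a Pr\"ufer phase. Such expansions go back to Haldane \cite{Hal}; see \cite{DF} for the density at even $\beta$. We derive exact differential equations, of Knizhnik--Zamolodchikov type, for the joint law of two phases at fixed $n$. Equations of a related kind for products of characteristic polynomials appear in \cite{Rum,BH}. We analyse ours by subtracting an approximate solution and averaging. This follows the way Assiotis \cite{Ass} treated the system of Qu and Valk\'o \cite{QV} for the Sine$_\beta$ process. His theorem also supplies the value of one constant when $\beta\ge4$.

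Section~2 collects density bounds. Section~3 studies the phases, and Section~4 passes from phases to spectral measures. The two theorems are proved in Sections~5 and~6.

\section{Bounds on the local density of eigenvalues}
For $x=2\cos\theta$ with $0<\theta<\pi$, we write
\[
z=e^{\I\theta},\quad s=\sin\theta,\quad u=\log\tan(\theta/2),\quad N=ns^3,\quad \ell=1/(ns).
\]
Then $x=-2\tanh u$, $s=1/\cosh u$, $sc=s/\pi$, $\partial_u=s\partial_\theta=-2s^2\partial_x$ and $n\partial_u\Phi=4N$. Throughout, $n$ is large, and constants may depend on $\beta$, $\kappa$ and other fixed parameters. An event is \emph{negligible} if its probability is $O(n^{-q})$ for every $q$.

Let $m_n(\zeta)=\ip{L_n}{(\cdot-\zeta)^{-1}}$, let $m_{sc}$ be its limit, and let $\bar\rho_n$ be the density of $\E L_n$. We quote the following bounds from \cite[Theorem~1.1, Remark~1.3, Corollary~1.6 and (2.10)]{BMP}. For some $\eta_0,M_1>0$ and all $q\ge1$,
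\begin{gather}
\|m_n(x+\I\eta)-m_{sc}(x+\I\eta)\|_{L^q}\le C_q/(n\eta),\qquad 0<\eta\le\eta_0,\ |x|\le2+\eta,\label{LL}\\
\Prob(\max|\lambda_i|>2+yn^{-2/3})\le Ce^{-cy^{3/4}},\qquad 0\le y\le n^{2/3},\label{tail}\\
\bar\rho_n(x)\le e^{-cnx^2},\qquad|x|\ge M_1.\label{far}
\end{gather}
Integration by parts in the eigenvalue density gives the loop equation
\begin{equation}\label{loop}
\E\Big[\sum_i\psi(\lambda_i)\partial_iG\Big]=-\E[G\,W(\psi)],
\end{equation}
where
\[
W(\psi)=\Big(1-\frac\beta2\Big)\sum_i\psi'(\lambda_i)+\frac\beta2\sum_{i,j}\frac{\psi(\lambda_i)-\psi(\lambda_j)}{\lambda_i-\lambda_j}-\frac{n\beta}2\sum_i\lambda_i\psi(\lambda_i).
\]

We also use spectral averaging \cite[Chapter~11]{Simon}: with the other entries fixed, $\int\ip{\mu_n}{f^2}da_1=\int f^2dx$. Since $a_1$ is Gaussian, every negligible event $\mathcal B$ independent of $a_1$ satisfies
\begin{equation}\label{aver}
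\E\big[\ip{\mu_n}f^2;\ \mathcal B\cup\{|a_1|>n^{-1/2}\log n\}\big]\le n^{-2}\int f^2dx .
\end{equation}

\begin{lemma}\label{dens}
\begin{itemize}
\item[\rm(i)] Suppose $N(x)\ge1$, $I$ is an interval of length $O(\ell)$ containing $x$, and $f$ vanishes outside $I$. Then $\E\ip{\mu_n}{|f|}^2\le Cn^{-1}s\int f^2$.
\item[\rm(ii)] $\bar\rho_n(x)\le C(sc(x)+n^{-1/4})e^{-\kappa x^2}$ on $\R$.
\item[\rm(iii)] If $f$ vanishes outside $E=\{|x|\ge2-Kn^{-1/2}\}$, then $\E[Z_n(f)^2]\le C_K\|f\|^2$.
\item[\rm(iv)] For $1\le K\le cN(x)$, the interval of length $K\ell$ centered at $x$ contains at least $c\sqrt K$ eigenvalues, with probability at least $1-C_qK^{-q}$.
\end{itemize}
\end{lemma}
\begin{proof}
For $\zeta=x+\I\eta$ as in \eqref{LL}, put
\[
v(\lambda)=\eta\im(\lambda-\zeta)^{-1},\qquad \mathsf N_\eta=\sum v(\lambda_i),\qquad \mathcal K=1+n\eta|\zeta^2-4|^{1/2}.
\]
A direct calculation gives
\[
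W((\cdot-\zeta)^{-1})=\Big(\frac\beta2-1\Big)\sum(\lambda_i-\zeta)^{-2}-\frac{\beta n^2}2(m_n-m_{sc})\big(m_n-m_{sc}+\sqrt{\zeta^2-4}\big).
\]
So $\mathsf N_\eta$ and $\eta W(v)$ are $O(\mathcal K)$ in every $L^q$. Let $g$ be a probability density with distribution function $h$. Apply \eqref{loop} with $\psi=v$ and $G=\mathsf N_\eta\sum(hv)(\lambda_i)$. As $v\le1$ and $|v'|\le v/\eta$,
\begin{equation}\label{weg}
\E\Big[\mathsf N_\eta\sum(gv^2)(\lambda_i)\Big]\le\E\big[\mathsf N_\eta^2(2/\eta+|W(v)|)\big]\le C\mathcal K^3/\eta .
\end{equation}
Since $\E[q_i^2q_j^2]\le Cn^{-2}$, we also have
\begin{equation}\label{cs}
\E\big[\ip{\mu_n}{|f|}^2\mid\lambda\big]\le Cn^{-2}\,\#\{i:f(\lambda_i)\ne0\}\sum f(\lambda_i)^2 .
\end{equation}

If $N\ge1$ and $\eta=\ell$, then $\mathcal K\le C$. This gives (i), and also $\bar\rho_n\le Cs$. If $||x|-2|\le\eta=n^{-13/20}$, then $\mathcal K\le Cn^{1/40}$, and \eqref{weg} gives $\bar\rho_n\le Cn^{-11/40}$. For $g$ supported beyond $2+n^{-13/20}$, take $\psi=1$ and $G=\sum h(\lambda_i)$ in \eqref{loop}. By \eqref{tail}, $\bar\rho_n=O(n^{-q})$ there. Symmetry and \eqref{far} complete the proof of (ii).

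For (iii), note that $\ip{sc}f^2\le C\|f\|^2/n$. By \eqref{far} we may assume that $f$ vanishes outside $[-M_1,M_1]$. By \eqref{LL} at $\pm2+\I Kn^{-1/2}$ and \eqref{tail}, the set $E$ contains at most $C_1n^{1/4}$ eigenvalues outside a negligible event. On the event that it contains at most $2C_1n^{1/4}$, use \eqref{cs} and (ii). By interlacing, the complementary event lies in a negligible event determined by $H_n$ with its first row and column removed. There we use \eqref{aver}.

For (iv), take $\eta=\sqrt K\ell$ and $\eta'=K\ell/2$. With the stated probability, $\mathsf N_\eta\ge c\sqrt K$ and $\mathsf N_{\eta'}\le CK$. Eigenvalues outside the interval then contribute at most $2(\eta/\eta')^2\mathsf N_{\eta'}\le C$ to $\mathsf N_\eta$.
\end{proof}

By (ii) and weak convergence, the last bracket in \eqref{var} tends to $\sigma^2(f)$ for every $f\in\mathcal L$. In particular, \eqref{CLT} implies $n\Var\ip{L_n}f\to0$.

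\section{Limiting behavior of phases of Jacobi matrices}
Let $r(x)=1/\ip{\mu_n}{(x-\cdot)^{-1}}$. Its zeros are the eigenvalues, and $r'(\lambda_i)=q_i^{-2}$. Given two points $x_1,x_2$, a subscript $l\in\{1,2\}$ denotes evaluation at $x_l$, and $l'$ is the other index.

\begin{lemma}\label{KZ}
Let $x_1\ne x_2$ be non-real. Let $g=g_1(r_1)g_2(r_2)$, where $g_l$ is rational and has no pole in the open half-plane containing $x_l$. With $\partial_l=\partial/\partial r_l$ and $\mathcal E=r_1\partial_1+r_2\partial_2$,
\[
\frac\partial{\partial x_l}\E[g]=\E\Big[n(r_l^2-x_lr_l+1)\partial_lg-\tau\partial_l\mathcal Eg-\tau\frac{(r_1-r_2)^2}{x_l-x_{l'}}\partial_1\partial_2g\Big].
\]
\end{lemma}
\begin{proof}
Work with $\sqrt nH_n$, for which the first coefficient becomes $r_l^2-x_lr_l+n$. We argue by induction. The function at size $n+1$ is $\tilde r=x-a+v$ with $v=-B/r$. Here $a\sim\mathcal N(0,\tau)$, $B\sim\chi^2_{n\beta}/\beta$ and $r$ are independent.

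Both $\im r$ and $\im\tilde r$ have the sign of $\im x$, and their moduli are at least $|\im x|$. Hence all integrands below are polynomially bounded in the matrix entries. For fixed $a$ and $B$, the induction hypothesis applies to $g(\tilde r)$ as a function of $r$.

Let $\partial_l$ now act on $v_l$, or equivalently on $\tilde r_l$. Put $\mathcal E_v=v_1\partial_1+v_2\partial_2$ and $\delta=x_l-x_{l'}$. In the variables $v$, the operator at size $n$ reads
\[
B\partial_l+x_lv_l\partial_l+B^{-1}v_l^2\partial_l(n+\tau\mathcal E_v)-\tau\delta^{-1}(v_1-v_2)^2\partial_1\partial_2 .
\]
Apply the identity $\E[Bh]=\E[(n+\tau B\partial_B)h]$ to $h=\partial_lg$ and to $h=B^{-1}v_l^2\partial_lg$. Under the expectation, it turns the first term into $(n+\tau\mathcal E_v)\partial_l$ and the third into $v_l^2\partial_l$. Including the explicit dependence of $\tilde r$ on $x$, we obtain
\[
\partial_{x_l}\E[g]=\E\big[(n+1+\tau\mathcal E_v)\partial_lg+v_l(x_l+v_l)\partial_lg-\tau\delta^{-1}(v_1-v_2)^2\partial_1\partial_2g\big].
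\]
This formula also holds for $n=0$ and $v=0$, which starts the induction.

Next, $v_l(x_l+v_l)=\tilde r_l^2-x_l\tilde r_l+a(\tilde r_l+v_l)$, and Gaussian integration by parts gives
\[
\E[a(\tilde r_l+v_l)\partial_lg]=-\tau\E[\partial_lg+(\tilde r_l+v_l)(\partial_1+\partial_2)\partial_lg].
\]
The coefficient of $\partial_l^2g$ is now $-\tau\tilde r_l$. That of $\partial_1\partial_2g$ is
\[
\tau\big(v_{l'}-v_l-\tilde r_l-\delta^{-1}(v_1-v_2)^2\big)=-\tau\big(\tilde r_{l'}+\delta^{-1}(\tilde r_1-\tilde r_2)^2\big).
\]
This is the assertion at size $n+1$.
\end{proof}

For $x\in(-2,2)$, define the phase $w=(r-z)/(zr-1)$, which has modulus one. For $\bj\in\mathbb Z^2$, put $c_\bj=\E[w_1^{j_1}w_2^{j_2}]$. With $\vartheta=w\partial_w$, we have $r^k\partial_r=P_k\vartheta/(2\I s)$, where
\[
P_0=zw-2+(zw)^{-1},\qquad P_1=w-x+w^{-1},\qquad P_2=w/z-2+z/w .
\]
Moreover $(r^2-xr+1)\partial_r=2\I s\vartheta$, and $\partial_u\log w=(w-w^{-1})/2$ at fixed $r$. Let
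\[
D_l=\tanh\frac{u_l-u_{l'}}2=\frac{\sin\frac12(\theta_l-\theta_{l'})}{\sin\frac12(\theta_l+\theta_{l'})}.
\]
Substituting in Lemma~\ref{KZ} gives $\partial_{u_l}c_\bj=\E[\mathcal T_l(w_1^{j_1}w_2^{j_2})]$, where
\begin{equation}\label{T}
\begin{split}
\mathcal T_l={}&\Big(-4\I N_l+\frac{w_l-w_l^{-1}}2\Big)\vartheta_l-\frac\tau2P_{0,l}\vartheta_lP_{1,l}\vartheta_l\\
&+\Big(\frac{2\tau}{\sinh(u_l-u_{l'})}-\frac{\tau s_l}{2s_{l'}}(Q_l+Q_l^*)\Big)\vartheta_1\vartheta_2,\\
Q_l={}&w_l\big[(z_l+D_l)w_{l'}+(z_l+D_l^{-1})w_{l'}^{-1}-(2+x_{l'}z_l)\big].
\end{split}
\end{equation}
Here $Q_l^*$ is obtained from $Q_l$ by inverting $z_l,w_1,w_2$. To justify the substitution, continue $z_l$ analytically, taking $x_l$ in the upper half-plane if $j_l\ge0$ and in the lower one otherwise. The equation then extends to distinct real points by bounded convergence in its integrated form.

Put $\dd=|D_1|$ and $R=\dd\sqrt{N_1N_2}$. When $|u_1-u_2|$ is bounded,
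\[
R\asymp n|\Phi(x_1)-\Phi(x_2)|\asymp|x_1-x_2|/\ell .
\]
The diagonal entry of $\mathcal T_l$ at the mode $\bj$ is $\partial_{u_l}\log\Psi_\bj$, where
\[
\Psi_\bj=\dd^{\,2\tau j_1j_2}\prod_{l=1,2}N_l^{-\tau j_l^2}e^{-\I j_l(n\Phi(x_l)-\tau\theta_l)} .
\]
Every off-diagonal term of $\mathcal T_l$ changes the index $j_l$. This is what makes averaging possible.

We define an approximate solution as follows. Set $c^0_{\mathbf 0}=1$. If $j_l\ne0$, let $c^0_\bj$ be the constant term of $\mathcal T_l(w_1^{j_1}w_2^{j_2})$ divided by $4\I j_lN_l$. It vanishes when the Euclidean norm $|\bj|$ exceeds $2$. If $j_{l'}=0$, it depends only on $u_l$ and is $O(1/N_l)$. The remaining values are
\begin{equation}\label{c0}
c^0_{(1,1)}=-\frac{\tau(\bar z_1+D_1)}{8\I ns_1^2s_2},\qquad c^0_{(1,-1)}=\frac{\tau(\bar z_1+D_1^{-1})}{8\I ns_1^2s_2}
\end{equation}
and their conjugates. The choices $l=1$ and $l=2$ agree, because $\bar z/s=-\sinh u-\I$ and
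\[
D_1=\frac{\sinh u_1-\sinh u_2}{\cosh u_1+\cosh u_2}=\frac{\cosh u_1-\cosh u_2}{\sinh u_1+\sinh u_2}.
\]
For bounded $|u_1-u_2|$ and $\bj\neq\mathbf 0$, we have $c^0_\bj=O(1/R)$. Since $\bar z_1z_2=1+O(\dd)$, formula \eqref{c0} also gives
\begin{equation}\label{cancel}
c^0_{(1,1)}=O(1/N),\qquad\re\big(c^0_{(1,-1)}\bar z_1z_2\big)=O(1/N).
\end{equation}

\begin{theorem}\label{modes}
Fix $L\ge2$. There are $\varepsilon,C>0$ and numbers $A^\pm_\bj$ such that
\[
|c_\bj-c^0_\bj-A^\pm_\bj\Psi_\bj|\le C|\bj|^CR^{-1-\varepsilon}
\]
whenever $\bj\ne\mathbf 0$, $0<\pm(u_1-u_2)\le L$ and $R\ge1$. The numbers $A_\bj^\pm$ depend on $n$, are bounded, and vanish if $\tau|\bj|^2>1$. For each fixed $\bj$, the bound $O(R^{-1-\varepsilon})$ also holds when $u_2=-u_1$, $\pm u_1\ge1$ and $R\ge1$.
\end{theorem}
\begin{proof}
Choose $\varepsilon\le\min(\tau,1/4)$ so that $(1,1+2\varepsilon)$ contains no integer multiple of $\tau$. In all regions considered, $s_1\asymp s_2$.

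\emph{Averaging.} Let $y_\bj=c_\bj-c^0_\bj$, so that $y_{\mathbf 0}=0$. By \eqref{T},
\begin{equation}\label{y}
\dd\,\partial_{u_l}\frac{y_\bj}{\Psi_\bj}=\frac1{\Psi_\bj}\Big(\sum_{|\be|\le2,\ e_l\ne0}m_{\bj,\be}\,y_{\bj+\be}+g_\bj\Big).
\end{equation}
Here $m_{\bj,\be}=O(|\bj|^2)$ and $g_\bj=O(1/R)$, and the same bounds hold after applying $\dd\,\partial_{u_l}$. The right side vanishes when $j_l=0$.

Suppose that for some $b\in[0,1]$ we know
\begin{equation}\label{Hb}
|y_\bj|\le C|\bj|^CR^{-b}\quad\text{for all }\bj .
\end{equation}
This is trivial for $b=0$. Each term on the right of \eqref{y} is $e^{\I kn\Phi(x_l)}$ times an amplitude, where $k=-e_l$ or $k=j_l$, so $k\ne0$. The amplitude is $O(|\bj|^CR^{-b}/|\Psi_\bj|)$. By \eqref{y} for the mode $\bj+\be$, so is its $\dd\,\partial_{u_l}$ derivative.

Move one coordinate by at most $c\,\dd/|\bj|^2$. Then $|\Psi_\bj|$ changes by a bounded factor. Since $\dd\,\partial_{u_l}n\Phi\asymp R$, one integration by parts shows that $y_\bj/\Psi_\bj$ changes by $O(|\bj|^CR^{-1-b}/|\Psi_\bj|)$.

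Now take a segment from $p$ to $q$ in the $u$-plane, and cut it into pieces $\pi_k$ of unit length in the metric $|du|/\dd$. Each piece can be followed by $O(|\bj|^2)$ such moves. Thus, if \eqref{Hb} holds near the segment,
\begin{equation}\label{chain}
\Big|y_\bj(p)-\frac{\Psi_\bj(p)}{\Psi_\bj(q)}y_\bj(q)\Big|\le C|\bj|^C\sum_k\sup_{p'\in\pi_k}\Big|\frac{\Psi_\bj(p)}{\Psi_\bj(p')}\Big|R(p')^{-1-b}.
\end{equation}

We use two kinds of segments. On a \emph{descent of exponent $\alpha$}, $R$ decreases geometrically in $k$, up to constants, until $R(q)\asymp1$, and
\[
|\Psi_\bj(p)/\Psi_\bj(p')|\le C(R(p')/R(p))^\alpha .
\]
With $b=0$ and $\alpha\ge\varepsilon$, \eqref{chain} gives $|y_\bj|\le C|\bj|^CR^{-\varepsilon}$ at $p$. With $b=\varepsilon$ and $\alpha\ge1+2\varepsilon$, it gives $|y_\bj|\le C|\bj|^CR^{-1-\varepsilon}$.

On an \emph{ascent}, $R$ increases geometrically and $|\Psi_\bj(p)/\Psi_\bj(p')|\le CR(p')/R(p)$. With $b=\varepsilon$, the right side of \eqref{chain} is then at most $C|\bj|^CR(p)^{-1-\varepsilon}$. Hence an ascent transfers the asserted estimate from $q$ to $p$, with the same $A_\bj^\pm$.

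\emph{Separated points.} Assume $\dd\asymp1$ and $|u_1-u_2|$ bounded. Translate both coordinates by $t$. Then $|\Psi_\bj(p)/\Psi_\bj(p')|=e^{-3\tau|\bj|^2h(t)}$, where
\[
h(t)=|\bj|^{-2}\sum_lj_l^2\big(\log\cosh(u_l+t)-\log\cosh u_l\big)
\]
is convex. Move in a direction in which $h$ does not decrease. Then $h(t)\ge\max(0,|t|-C)$ and $R(p')\asymp R(p)e^{-3|t|}$. This is a descent of exponent $\min(\tau|\bj|^2,2)$, uniformly in $\bj$.

A first application gives \eqref{Hb} with $b=\varepsilon$. A second proves the theorem when $\tau|\bj|^2>1$. For the finitely many other modes, $|\Psi_\bj|\asymp R^{-\tau|\bj|^2}$, so the segment to $q_\pm=\pm(1,-1)$ is an ascent. We set $A_\bj^\pm=y_\bj(q_\pm)/\Psi_\bj(q_\pm)$. The resulting estimate at a point with $R\asymp1$ shows that these numbers are bounded.

Near the half-lines $u_2=-u_1$, the same argument works with descents in the direction $\pm(1,-1)$ and with constants depending on $\bj$.

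\emph{Close points.} Assume $|u_1-u_2|\le1/4$. If $j_1j_2<0$, move the coordinate with the smaller $|j_l|$ towards the other. Since $|\partial_u\log N|\le3$,
\[
\Big|\frac{\Psi_\bj(p)}{\Psi_\bj(p')}\Big|\le\Big(\frac{\dd(p')}{\dd(p)}e^{2|p-p'|}\Big)^{2\tau|j_1j_2|},
\]
and the base is at most one. This is a descent of exponent $\min(2\tau|j_1j_2|,2)$.

Alternatively, move the coordinate of larger absolute value away from zero until $|u_1-u_2|=1/4$. Along this segment $R$ increases geometrically, and $|\Psi_\bj(p)/\Psi_\bj(p')|\le1$ if $j_1j_2\ge0$.

The two segments together give \eqref{Hb} with $b=\varepsilon$ for all modes. If $-2\tau j_1j_2>1$, the descent then finishes the proof. In all other cases the second segment is an ascent to a pair of separated points.
\end{proof}

Taking $\bj=(1,0)$ and writing $A_1=A^+_{(1,0)}$, we obtain in particular
\begin{equation}\label{one}
\E[w(x)]=A_1N^{-\tau}e^{-\I(n\Phi-\tau\theta)}+O(1/N),\qquad N\ge1 .
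\end{equation}

\section{Harmonics of spectral measures}
Let $\omega=w/z=(1-r/z)/(1-rz)$, which equals $1$ exactly at the eigenvalues. Put $J=\lfloor\sqrt\beta/2\rfloor$ and define
\[
X_j(f)=\ip{sc}{f\omega^j},\qquad Y(f)=\ip{\mu_n}f-\sum_{|j|\le J}X_j(f).
\]
We regard $Y$ as a signed measure. For $\beta<4$ it is simply $\mu_n-sc$.

A \emph{block} is an interval $I\subset(-2,2)$ of length at most $L$ in the variable $u$, on which $s\ge Kn^{-1/4}$. Here $K=K(L,\beta)$ is a large constant. On a block, $s$, $N$ and $\ell$ vary by bounded factors. The estimates in the next two results are uniform over blocks.

\begin{lemma}\label{two}
For each block $I$ there is an event $\G$, whose complement has the form appearing in \eqref{aver}, with the following property. On the interior of $\{(x_1,x_2)\in I^2:R>1\}$, the measures $\E[1_\G Y\otimes Y]$ and $\E[1_\G\,\mu_n\otimes\mu_n]$ have densities with respect to $sc\otimes sc$. These densities equal, respectively,
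\[
0\qquad\text{and}\qquad1+\sum_{\bj\ne\mathbf 0}A^\pm_\bj\Psi_\bj z_1^{-j_1}z_2^{-j_2},
\]
up to an error $O(R^{-1-\varepsilon/2}+N^{-1})$.
\end{lemma}
\begin{proof}
Let $p$ be a large integer, to be fixed at the end. Take $k\in C_c^\infty(-1,1)$ with integral $2\pi$ and vanishing moments of orders $1,\dots,p-1$. Put $\delta_\eta(e^{\I\phi})=\eta^{-1}k(\phi/\eta)$.

The derivative of $\arg\omega$ at $\lambda_i$ is $2s/q_i^2$. Hence $\delta_\eta(\omega)\,sc\to\mu_n$ vaguely on $(-2,2)$ as $\eta\to0$. For fixed $n$, the total variations on $I$ are bounded by a constant, by Boole's identity $|\{x:|r(x)|\le t\}|=2t$. It is therefore enough to prove the estimates with $\mu_n$ replaced by $\delta_{\eta'}(\omega)\,sc$, uniformly for small $\eta'$.

\emph{A rotation.} Choose an integer $0\le k_0\le C/s$ with $|\sin((k_0+1)\theta)|\ge c$ on $I$. One can take $k_0=0$ in the bulk. Near an edge, take $k_0+1$ to be the integer part of $1/\max_I\min(\theta,\pi-\theta)$.

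Let $r^{(i)}$ be the function $r$ of the matrix with its first $i$ rows and columns removed. Then $r^{(i-1)}=x-a_i-b_i^2/r^{(i)}$. In the coordinate $w$, the map $r\mapsto x-1/r$ is multiplication by $z^{-2}$, and the vector fields $\partial_r$ and $r\partial_r$ have size $O(1/s)$. Let $\G_1$ be the event
\[
|a_1|\le\frac{\log n}{\sqrt n},\qquad\sum_{i=2}^{k_0}|a_i|+\sum_{i=1}^{k_0}|b_i-1|\le\frac{C_0(k_0+\log^2n)}{\sqrt n}.
\]
For large $C_0$, its complement is negligible by Chernoff's bound. On $\G_1$,
\[
\omega=z^{-2k_0-2}\,T\Big(\frac{\rho-\I}{\rho+\I}\Big),\qquad\rho=\frac{r^{(k_0)}-x/2}s,
\]
where $T$ is a disc automorphism within $CK^{-2}+o(1)$ of the identity. For large $K$, a fixed small arc around $\omega=1$ thus corresponds to a bounded set of $\rho$. On that arc, $\rho$ is a function of $\arg\omega$ with bounded derivatives.

\emph{Smoothness.} Let $\nu_i$ be the eigenvalues of the matrix with $k_0+1$ rows and columns removed. Then
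\[
r^{(k_0)}(x)=x-a_{k_0+1}-\sum_i\frac{\gamma_i}{x-\nu_i},
\]
where the $\gamma_i$ are i.i.d.\ with law $\chi^2_\beta/(n\beta)$. They are independent of the $\sigma$-field $\mathcal F$ generated by $\nu$, $a_1,\dots,a_{k_0+1}$ and $b_1,\dots,b_{k_0}$.

Fix an integer $M$ with $M\beta/2\ge p+3$. Let $\G_2$ be the event that every interval of length $n^{1/10}\ell$ meeting $I$ contains at least $M$ of the $\nu_i$. Put $\G=\G_1\cap\G_2\in\mathcal F$. Let $\Lambda\ge1$ be the least number such that there are $M$ points $\nu_i$ within distance $\Lambda\ell$ on each side of each of $x_1,x_2$.

Lemma~\ref{dens}(iv) applies to the minor, since the rescaling is $1+O(k_0/n)$ and $k_0/n=o(s^2)$. It shows that $\G_2^c$ is negligible and that $\E[1_\G\Lambda^q]\le C_q$ for all $q$.

Given $\mathcal F$, the characteristic function $\varphi$ of $(\rho_1,\rho_2)$ satisfies
\[
|\varphi(t)|=\prod_i\Big|1+\frac{\I\tau}n\Big(\frac{t_1/s_1}{x_1-\nu_i}+\frac{t_2/s_2}{x_2-\nu_i}\Big)\Big|^{-\beta/2}.
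\]
Suppose that $|t_1|/s_1\ge|t_2|/s_2$; the other case is symmetric. Keep the $M$ points nearest to $x_1$ on the side away from $x_2$. Since $|x_1-x_2|\ge c\ell$, each of these factors has imaginary part of modulus at least $c|t|\Lambda^{-2}$. Hence
\begin{equation}\label{char}
\E[1_\G|\varphi(t)|]\le C(1+|t|)^{-p-3}.
\end{equation}

On $\G$, consider the following functions of $\rho$. The Fourier transform of $\delta_\eta(\omega)$ is bounded. By Taylor's formula, that of $(\delta_{\eta'}-\delta_\eta)(\omega)$ is $O(\eta^p(1+|t|)^p)$ for $\eta'\le\eta$. For $|j|\le J$, the function $\omega^j$ is a constant plus a function with bounded Fourier transform.

Let $\Delta_\eta$ denote either $\delta_\eta$ or $\delta_\eta-\sum_{|j|\le J}\omega^j$. Fourier inversion and \eqref{char} give, for $\eta'\le\eta$ and $\eta$ small,
\[
\E[1_\G\Delta_{\eta'}(\omega_1)\Delta_{\eta'}(\omega_2)]=\E[\Delta_\eta(\omega_1)\Delta_\eta(\omega_2)]+O\big(\eta^p+\eta^{-2}\Prob(\G^c)\big).
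\]

\emph{Summing the modes.} The expectation on the right equals
\[
\sum_\bj\hat\Delta_\eta(j_1)\hat\Delta_\eta(j_2)\,c_\bj\,z_1^{-j_1}z_2^{-j_2}.
\]
We have $\hat\delta_\eta(j)=1+O(|\eta j|^p)$ and $|\hat\delta_\eta(j)|\le C_q(1+|\eta j|)^{-q}$. For the second choice of $\Delta_\eta$, the terms with $\min|j_l|\le J$ sum to $O(\eta^{p-1})$. All its other terms have $\tau|\bj|^2\ge2\tau(J+1)^2>1$, so $A^\pm_\bj=0$ for them.

Now apply Theorem~\ref{modes}. By \eqref{cancel} and conjugation symmetry, the terms $c^0_\bj$ with $\bj\ne\mathbf 0$ contribute $O(N^{-1}+\eta^p)$. The remainders contribute $O(\eta^{-C_2}R^{-1-\varepsilon})$, where $C_2$ does not depend on $p$. Take $\eta=cR^{-\varepsilon/(2C_2)}$, and $p$ so large that $\eta^{p-1}=O(R^{-2})$.
\end{proof}

\begin{theorem}\label{Y}
For every $\beta>0$ and every $f$ supported in a block, $n\E|Y(f)|^2\le C\ip{sc}{|f|^2}$.
\end{theorem}
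\begin{proof}
We have $|Y|\le\mu_n+C\,sc$, so \eqref{aver} deals with $\G^c$. On $\G$, write $|Y(f)|^2$ as a double integral. The part $R>1$ is bounded by Lemma~\ref{two} and Schur's test, because
\[
\int_I\big(R^{-1-\varepsilon/2}1_{R>1}+N^{-1}\big)sc(x_2)\,dx_2\le C/n .
\]
For the part $R\le1$, divide $I$ into intervals $I_i$ of length about $\ell$. This part is at most $C\sum_i\E\ip{\mu_n+sc}{|f|1_{I_i}}^2$, and Lemma~\ref{dens}(i) applies.
\end{proof}

For the rest of this section, let $\beta\ge4$. We turn to the harmonics with $1\le j\le J$.

\begin{lemma}\label{const}
As $n\to\infty$, $A^\pm_{(1,-1)}\to8^{-2\tau}\Gamma(1+\tau)^2$.
\end{lemma}
\begin{proof}
The points $n\lambda_i/\pi$ converge in law to the Sine$_\beta$ process of unit intensity \cite{VV}. By \eqref{LL}, their second moment measures converge too. According to \cite[Theorem~1.1]{Ass}, for $\beta>2$ the limiting pair correlation at distance $t/2\pi$ is
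\[
1+2\Gamma(1+\tau)^2t^{-2\tau}\cos t+o(t^{-2\tau}),\qquad t\to\infty .
\]

Use Lemma~\ref{two} at $x_l=O(1/n)$ with $n(\Phi(x_1)-\Phi(x_2))=t>8$. Then $R\to t/8$, and $\Psi_\bj\to0$ unless $j_1+j_2=0$. Pass to a subsequence along which all $A^+_\bj$ converge, and let $B$ be the limit of $A^+_{(1,-1)}$. The same pair correlation is then
\[
1+2\re(Be^{-\I t})(t/8)^{-2\tau}+o(t^{-2\tau}).
\]
This identifies $B$. Finally, $A^-_{(1,-1)}=\overline{A^+_{(1,-1)}}$ by symmetry.
\end{proof}

Put $\alpha_j=2\tau j^2\in(0,1]$. Let $\varpi_j(y)=y^{1-\alpha_j}$ if $\alpha_j<1$, and $\varpi_j(y)=\log^+y$ if $\alpha_j=1$. Define
\[
U_{n,j}(f)=\sum_{k\in\mathbb Z}\varpi_j\Big(\frac n{1+|k|}\Big)|\hat f(jn+k)|^2,\qquad V_{n,j}(f)=n^{1-\alpha_j}\sum_{k\in\mathbb Z}\frac{|\hat f(jn+k)|^2}{1+|k|}.
\]
Fix also a smooth partition of unity $\chi_k=\chi_0(u-k)$, $k\in\mathbb Z$, with $\chi_0$ supported in $|u|\le1$.

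\begin{lemma}\label{X}
Let $1\le j\le J$. For real $f\in L^2$ supported in a fixed compact subinterval of $(-2,2)$,
\begin{gather}
n\E|X_j(f)|^2\le C\big(U_{n,j}(f)+\|f\|^2\big),\label{up}\\
n\Var[X_1(f)+X_{-1}(f)]\ge cU_{n,1}(f)-C\big(V_{n,1}(f)+\|f\|^2\big).\label{low}
\end{gather}
If the support of $\chi_k$ lies in a block, then for real $f\in H^\gamma(-2,2)$,
\begin{equation}\label{edge}
n\E|X_j(\chi_kf)|^2\le Ce^{-|k|}\|f\|^2_{H^\gamma(-2,2)} .
\end{equation}
\end{lemma}
\begin{proof}
Use the variable $t=\Phi(x)$ on the circle, and put $g=fe^{-\I jnt}$ and $\alpha=\alpha_j$. As $f$ is real, only the real part of the kernel $\E[\omega_1^j\omega_2^{-j}]$ contributes to $\E|X_j(f)|^2$. By Theorem~\ref{modes}, \eqref{cancel} and Schur's test,
\[
n\E|X_j(f)|^2=\frac{8^\alpha n^{1-\alpha}}{4\pi^2}\iint_{n|t_1-t_2|>1}A^\pm_{(j,-j)}\frac{Q(t_1,t_2)}{|t_1-t_2|^\alpha}\,g(t_1)\overline{g(t_2)}\,dt_1dt_2+O(\|f\|^2).
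\]
Here $Q$ is smooth and $Q(t,t)=1$.

Call a bounded kernel \emph{mild} if it is $C^1$ off the diagonal with gradient $O(|t_1-t_2|^{-b})$ for some $b<1$. After multiplication by smooth cutoffs, such a kernel and its transpose map $L^2$ to $H^1$. This follows from Schur's test, a jump on the diagonal giving only a bounded multiplier. By duality and interpolation, the associated quadratic and bilinear forms are $O(\|g\|^2_{H^{-1/2}})$.

Replace $Q$ by $\chi(t_1-t_2)$, where $\chi$ is a smooth even cutoff with small support, equal to $1$ near $0$. The difference of the kernels is mild, so the cost is $O(V_{n,j}+\|f\|^2)$. What remains is a convolution. Its multiplier is a positive constant times $n^{1-\alpha}\re(A^+_{(j,-j)}F(k))$, where $F(k)=\int_{1/n}^\infty t^{-\alpha}\chi(t)e^{\I kt}dt$. For $\alpha<1$,
\[
F(k)=\Gamma(1-\alpha)\,e^{\I\,\mathrm{sgn}(k)\pi(1-\alpha)/2}(1+|k|)^{\alpha-1}+O\big((1+|k|)^{-1}+n^{\alpha-1}\big).
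\]
For $\alpha=1$, $F(k)=\log^+(n/(1+|k|))+O(1)$.

Since $V_{n,j}\le U_{n,j}+C\|f\|^2$, this proves \eqref{up}. With Lemma~\ref{const}, it also proves the lower bound \eqref{low} for $n\E|X_1|^2$. Now
\[
\Var[X_1+X_{-1}]=2\E|X_1|^2+2\re\E[X_1^2]-4(\re\E X_1)^2 .
\]
The main kernel of $\E[X_1^2]$, acting on $g(t_1)g(t_2)$, is $n^{-2\tau}A^\pm_{(1,1)}|t_1-t_2|^{2\tau}$ times a smooth function. Apart from the factor $n^{-2\tau}$, it is mild. Together with \eqref{cancel} and \eqref{one}, this shows that the last two terms are $O((V_{n,1}+\|f\|^2)/n)$. So \eqref{low} holds.

For \eqref{edge}, let $T\asymp s^3$ be the $\Phi$-length of $\{|u-k|\le1\}$. Repeat the proof of \eqref{up} with $t=\Phi/T+\mathrm{const}$, and with $n'=nT\asymp N$ in place of $n$. The fractional part of $jn'$ is absorbed in $Q$. The function $Q$, the map $u\mapsto t$ and its inverse have derivatives bounded uniformly in $k$.

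The weight $\varpi_j$ is bounded except at frequencies within $n'/2$ of $jn'$, where it is $O(n'^{2\gamma})$. Therefore
\[
n\E|X_j(\chi_kf)|^2\le CT\|\chi_kf\|^2_{H^\gamma(dt)} .
\]
The support has $x$-length of order $s^2$, so by scaling $\|\chi_kf\|^2_{H^\gamma(dt)}\le Cs^{-2}\|f\|^2_{H^\gamma(-2,2)}$. Finally, $s\asymp e^{-|k|}$.
\end{proof}

\section{The central limit theorem for square integrable test functions}
Polynomials satisfy \eqref{CLT} by \cite[Sections~2, 3 and~6]{Trinh}. As in that paper, we extend the result by approximation. Suppose that for every $\delta>0$ there is a function $p$ satisfying \eqref{CLT} with
\[
\|f-p\|\le\delta,\qquad \limsup_n\E[Z_n(f-p)^2]\le\delta .
\]
Then $f$ satisfies \eqref{CLT}.

\begin{proof}[Proof of Theorem~{\rm\ref{main}}]
\emph{Part \rm(i).} Split $f$ into the pieces $\chi_kf$ for which $\{|u-k|\le1\}$ is a block, and a remainder. Lemma~\ref{dens}(iii) applies to the remainder. Since $J=0$, Theorem~\ref{Y} gives $\E[Z_n(\chi_kf)^2]\le Ce^{-|k|}\|f\|^2$. By Minkowski's inequality,
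\[
\E[Z_n(f)^2]\le C\|f\|^2 .
\]
Polynomials are dense for $\|\cdot\|$, and (i) follows.

\emph{Part {\rm(ii)} with $f_0=0$.} The same argument, with \eqref{edge} added, gives
\[
\E[Z_n(f)^2]\le C\big(\|f\|^2+\|f\|^2_{H^\gamma(-2,2)}\big).
\]
The space $C_c^\infty(\R)$ is dense for the norm on the right. The Hermite series of a function in this space converges in $\|\cdot\|$ together with its derivative. So polynomials are dense as well, and \eqref{CLT} holds.

\emph{Sufficiency.} Choose smooth functions $p$ approximating $f_0$ in $L^2$, with supports in a fixed compact subinterval of $(-2,2)$. Put $h=f_0-p$. The function $f-h=f_1+p$ satisfies \eqref{CLT}. Also $\mathcal R_n^{1/2}$ is a seminorm, and $\mathcal R_n(p)\to0$.

Write $U_n=U_{n,1}(h)$ and $V_n=V_{n,1}(h)$. Comparing the weights gives, for every $\delta>0$ and $2\le j\le J$,
\begin{equation}\label{comp}
U_n=\mathcal R_n(h)+O(\|h\|^2),\qquad U_{n,j}(h)\le\delta U_{jn}+C_\delta\|h\|^2 .
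\end{equation}
If $\mathcal R_n(f_0)\to0$, then Theorem~\ref{Y} and \eqref{up} yield $\limsup\E[Z_n(h)^2]\le C\|h\|^2$. Hence $f$ satisfies \eqref{CLT}. As noted in Section~2, this implies $n\Var\ip{L_n}f\to0$.

\emph{Necessity.} Assume $n\Var\ip{L_n}f\to0$. The same then holds for $h$, so \eqref{var} gives $n\Var\ip{\mu_n}h\le C\|h\|^2$ for large $n$. By Theorem~\ref{Y}, \eqref{up} and \eqref{low},
\begin{equation}\label{nec}
U_n\le C\Big(V_n+\sum_{j=2}^JU_{n,j}(h)+\|h\|^2\Big).
\end{equation}
It suffices to show $\limsup U_n\le C\|h\|^2$. Indeed, this gives $\limsup\mathcal R_n(f_0)\le C\|f_0-p\|^2$ for every $p$. For $\beta=4$ the bound is immediate, since $J=1$ and $V_n\le C\|h\|^2$.

For $\beta>4$, we remove $V_n$ by varying $n$. Let $M\ge2$ be fixed and $n\ge M$. Then
\[
\frac1M\sum_{i=1}^MV_{n+i}\le Cn^{1-2\tau}\log M\sum_k\frac{|\hat h(n+k)|^2}{M+|k|}\le CM^{-2\tau}\log M\min_{1\le i\le M}U_{n+i}.
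\]
Take $M$ large. There is then $n'\in(n,n+M]$ for which $V_{n'}$ can be absorbed in the left side of \eqref{nec}. Moreover $U_n\le(1+M)U_{n'}$. Choosing $\delta$ small in \eqref{comp}, we obtain, for all large $n$,
\[
U_n\le\frac1{4J}\max_{n\le n''\le2Jn}U_{n''}+C\|h\|^2 .
\]
Iterate this inequality. Since $U_n\le Cn\|h\|^2$ trivially, the first term tends to zero, and $U_n\le2C\|h\|^2$.
\end{proof}

\section{Non-Gaussian fluctuations}
In this section $\beta>4$, that is, $2\tau<1$. We first relate the constants in the one-point and two-point asymptotics.

\begin{lemma}\label{fact}
The number $A_1$ in \eqref{one} converges to a limit $A$, and $|A|^2=\lim A^\pm_{(1,-1)}$.
\end{lemma}
\begin{proof}
We show that the phases at opposite edges decorrelate. Fix $N_0\ge2$, and take $x_2$ near $-2$ with $N_2=N_0$. Let $\theta_1=n^{-1/3}\xi$, with $\xi\ne0$ in the sector $-2\pi/5\le\arg\xi\le0$. Then $\im x_1\ge0$ and $\im r_1\ge0$. For large $n$, locally uniformly in $\xi$,
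\[
|w_1|\le1+\frac{|z_1-z_1^{-1}|}{|\im z_1^{-1}|}\le8 .
\]

Consider $C_j=c_{(j,-1)}-c_{(j,0)}c_{(0,-1)}$ for $j\ge0$. As $n\to\infty$, we have $z_1\to1$, $D_1\to-1$ and $x_2\to-2$, while $s_1/s_2$ stays bounded. So the coefficient of $\vartheta_1\vartheta_2$ in $\mathcal T_1$ tends to zero. The equations give equicontinuity. Every subsequential limit is holomorphic inside the sector, continuous up to its sides, and satisfies
\begin{equation}\label{hom}
\xi C_j'=-4\I j\xi^3C_j+\sum_{|e|\le2,\ j+e\ge0}m_{j,e}C_{j+e},\qquad C_0=0,\quad|C_j|\le2\cdot8^j,
\end{equation}
with constants $m_{j,e}=O(j^2)$.

We claim that \eqref{hom} forces $C_1=0$. On the ray $\arg\xi=-\pi/6$, put $t=|\xi|^3$ and $B_j(t)=3(8e)^je^{-\delta t}$. Then $|C_j|<B_j$ whenever $j\ge\delta t$. Suppose there is a first time at which $|C_j|=B_j$ for some $j$. Then $1\le j<\delta t$, and for small $\delta$
\[
\frac d{dt}|C_j|\le\Big(-\frac43j+\frac{Cj^2}t\Big)B_j<-\delta B_j=B_j',
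\]
which is impossible. Hence $|C_1|\le Ce^{-\delta|\xi|^3}$ on the ray. In the variable $\xi^{5/2}$, the function $C_1$ is bounded and holomorphic in a half-plane, and decays faster than exponentially along an interior ray. By the Phragm\'en--Lindel\"of principle, it vanishes.

Now take $x_1=-x_2$, so that $\dd\to1$. Theorem~\ref{modes} and \eqref{one} give
\[
\limsup_n\big|A^-_{(1,-1)}-|A_1|^2\big|\,N_0^{-2\tau}\le C/N_0 .
\]
Letting $N_0\to\infty$ proves the assertion about the modulus.

The difference of two subsequential limits of $(c_{(j,0)})_{j\ge0}$ also satisfies \eqref{hom}. By \eqref{one}, two limit points of $A_1$ therefore differ by $O(N_0^{\tau-1})$ for every $N_0$. So $A_1$ converges.
\end{proof}

We identify the limit by its response to shifts of the Gaussian field, an idea used for real chaos by Shamov \cite{Sha}.

\begin{proof}[Proof of Theorem~{\rm\ref{chaos}}]
(i) Put $f=ge^{\I n\Phi}$ and $M_n(g)=n^\tau\ip{L_n}f$. Both $\ip{\mu_n-L_n}f$ and $Y(f)$ are $O(n^{-1/2})$ in $L^2$, and $X_0(f)=O(1/n)$. By Theorem~\ref{modes}, the $X_j(f)$ with $2\le|j|\le J$ are $o(n^{-\tau})$ in $L^2$. The same holds for $X_{-1}(f)$, by the Riemann--Lebesgue lemma. Only $X_1(f)$ remains, and Lemma~\ref{fact} gives
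\begin{equation}\label{mom}
\E M_n(g)\to\int g\varrho\,dx,\qquad\E|M_n(g)|^2\to\iint(g\varrho)(x_1)\overline{(g\varrho)(x_2)}\,\dd^{-2\tau}dx_1dx_2 .
\end{equation}

Consider the polynomials $\varphi_k(x)=2\cos k\theta$ and $\psi_k(x)=\sin k\theta/\sin\theta$. Let $S_{n,k}=\sum\varphi_k(\lambda_i)-\E\sum\varphi_k(\lambda_i)$. For a polynomial $p$, $n\ip{L_n-sc}p$ is bounded in every $L^q$, and $(S_{n,k})_k\dto(S_k)_k$ \cite{Joh,DE06}. We have
\[
2\int\frac{\psi_k(x)-\psi_k(y)}{x-y}sc(y)dy-x\psi_k(x)=-\varphi_k(x).
\]
Since $\E W(\psi_k)=0$, it follows that $\tau W(\psi_k)/n=-S_{n,k}+O(1/n)$ in $L^2$.

For finitely many real numbers $t_k$, put
\[
S=\sum t_kS_{n,k},\quad\psi=\sum t_k\psi_k,\quad v=\tau\sum kt_k^2,\quad b=2\tau\sum t_k\sin k\theta .
\]
The operator $\frac\tau n\sum\psi(\lambda_i)\partial_i$ sends $S$ to $v+o(1)$ in $L^2$. Since $\Phi'=-2s$, it sends $M_n(g)$ to $M_n(-\I bg)+O(n^{\tau-1})$. By \eqref{loop}, the function $F(y)=\E[M_n(ge^{-yb})e^{\I yS}]$ therefore satisfies $F'=-yvF+o(1)$ on $[0,1]$. Replacing $g$ by $ge^b$ and using \eqref{mom}, we get
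\begin{equation}\label{shift}
\E[M_n(g)e^{\I S}]\to e^{-v/2}\int g\varrho\,e^b\,dx .
\end{equation}

Let $\Sigma_K$ be the covariance kernel of $h_K$. Off the diagonal, $\Sigma_K\to-2\tau\log\dd$. On compact sets, $\Sigma_K\le-2\tau\log\dd+C$. Let $M_{n,K}$ be the $K$th approximation of $\mathcal M(g\varrho)$, with $S_k$ replaced by $S_{n,k}$. By \eqref{shift} and the convergence of the $S_{n,k}$, both $\E[M_n(g)\overline{M_{n,K}}]$ and $\E|M_{n,K}|^2$ tend to
\[
\iint(g\varrho)(x_1)\overline{(g\varrho)(x_2)}\,e^{\Sigma_K(x_1,x_2)}dx_1dx_2 .
\]
With \eqref{mom} and dominated convergence, this gives $\lim_K\lim_n\E|M_n(g)-M_{n,K}|^2=0$. Hence $M_n(g)\dto\mathcal M(g\varrho)$. The value of $|A|$ follows from Lemmas~\ref{const} and~\ref{fact}.

(ii) Choose $g=\I\chi/\varrho$, where $0\le\chi\in C_c^\infty(-2,2)$ and $\chi\ne0$. The variable $\Xi=\re\mathcal M(g\varrho)$ is not constant, because $\E[S_1\Xi]=2\tau\int\chi\sin\theta\,dx>0$. By \cite[Theorem~1.3]{JSW}, $\E|\mathcal M(g\varrho)|^{2k}\le C^kk^{2\tau k}$ for all $k\ge1$. Since $2\tau<1$, $\Xi$ is not Gaussian.

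Let $\gamma=1/2-\tau$ and
\[
f=\sum_kn_k^{-\gamma}\re\big(ge^{\I n_k\Phi}\big).
\]
This lacunary series is $\gamma$-H\"older when $n_{k+1}\ge2n_k$. Each partial sum $p$ is smooth, so $\sqrt n\ip{L_n-sc}p\to0$ in $L^2$ by Theorem~\ref{main}. We may thus choose the $n_k$ inductively so that, at $n=n_k$, the terms before the $k$th contribute $o(1)$ to $\sqrt n\ip{L_n-sc}f$. We also require $n_k^{1/2}n_{k+1}^{-\gamma}\to0$, which makes the later terms contribute $o(1)$. Along this subsequence, $\sqrt n\ip{L_n-sc}f\dto\Xi$.

Finally, write $q_i^2=\xi_i/\sum_j\xi_j$ with i.i.d.\ $\xi_i\sim\chi^2_\beta$ independent of the eigenvalues. Then
\[
\ip{\mu_n-L_n}f=\frac{\sum_i(\xi_i-\beta)\big(f(\lambda_i)-\ip{L_n}f\big)}{\sum_j\xi_j}.
\]
As $f$ is bounded and continuous, Lindeberg's theorem applies conditionally on the eigenvalues. It follows that
\[
Z_{n_k}(f)\dto\mathcal N(0,\sigma^2(f))+\sqrt{\beta/2}\;\Xi,
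\]
with independent summands. By Cram\'er's decomposition theorem, this limit is not Gaussian.
\end{proof}

\end{document}
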